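\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\gs}{gs}

\title{Exponentially small gaps in the quantum annealing of matching problems on complete graphs with quadratic penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum-weight perfect matching on $N$ vertices is solvable in polynomial time. On a quantum annealer its constraints are imposed by a quadratic penalty of strength $\lambda$. We prove that the resulting transverse-field Hamiltonian has a gap of at most $\lambda e^{-cN}$ in two settings. The first is the complete or complete bipartite graph, with $\lambda$ between $20$ times the mean weight and any fixed multiple of it. Here the bound holds for every instance whose optimum is much cheaper than an average matching and whose light edges are rare, in a power-law sense. This includes random Euclidean matching and assignment in every dimension. The second is the complete graph with independent uniform weights. Here the bound holds with high probability for all penalties at once, from the smallest valid one up to any fixed constant. In both cases the gap closes where the ground state jumps between two macroscopically distinct phases.
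\end{abstract}

\section{Why worry about penalties?}

Practical optimization problems come with rules: each worker gets one job, each city is visited once. A quantum annealer \cite{KN,FGGS} accepts only a quadratic function of binary variables (a QUBO). Each rule is therefore replaced by a fine, paid when the rule is broken \cite{Lucas}. The size $\lambda$ of the fine has to be chosen. Below a threshold $\lambda^\star$ it pays to cheat, and far above it the fines drown the cost that one wanted to minimize.

Di Gioacchino \cite[Chap.~4]{DG} studied this parameter setting problem on weighted perfect matching, which is in P \cite{Edmonds}. He found numerically that parallel tempering works best near $\lambda^\star$. He also found that a D-Wave machine could not cope with instances of $100$ points, and suggested that the encoding itself might be responsible. Two questions follow. Does the penalty encoding make an easy problem exponentially hard for the adiabatic algorithm? If so, can a careful choice of $\lambda$ repair it?

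We answer these questions for complete graphs, measuring hardness by the spectral gap. The gap is exponentially small for a broad deterministic class of instances, including the Euclidean ones, when $\lambda$ is a large constant multiple of the mean weight (Theorem~\ref{thm:general}). For independent uniform weights it stays exponentially small for all $\lambda$ from a constant down to $\lambda^\star$ (Theorem~\ref{thm:random}). The experiments of \cite{DG} were run on a square lattice, which our theorems do not cover.

The paper has the following plan.
\begin{itemize}
\item In Sec.~\ref{sec:model} we define the model, state the theorems and compare them with earlier work.
\item In Sec.~\ref{sec:frozen} we give a criterion for an exponentially small gap, based on the energy of unmatched vertices.
\item In Secs.~\ref{sec:large} and~\ref{sec:small} we verify the criterion in the two settings.
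\item In Sec.~\ref{sec:end} we summarize and list what remains open.
\end{itemize}
The two most technical lemmas are proved in the appendices.

\section{Matching on a quantum annealer}\label{sec:model}

\subsection{An easy problem in QUBO form}

Let $G$ be a graph on an even number $N$ of vertices, with weights $w_e\ge0$. Each edge carries a qubit, with occupation $x_e\in\{0,1\}$ and flip operator $X_e$. We identify a configuration $x$ with its set of occupied edges, and write $n_v$ for the degree of $v$ in $x$. The annealing Hamiltonian is
\begin{equation}
H(\Gamma)=\sum_e w_ex_e+\lambda\sum_v(1-n_v)^2-\Gamma\sum_eX_e .
\end{equation}
The minimum penalty $\lambda^\star$ is the smallest $\lambda$ for which the minimum of $H(0)$ equals the cost of the best perfect matching.

For $\Gamma>0$ the ground state $\psi$ is unique and positive. Let $E=E(\Gamma)$ be its energy and $\Delta(\Gamma)$ the gap above it. The usual path $sH(0)-(1-s)\sum_eX_e$ equals $sH((1-s)/s)$, so its minimum gap is at most $\inf_\Gamma\Delta(\Gamma)$.

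We say that $H$ has a \emph{$c$-bottleneck at scale $\Gamma_1$} if there is $\Gamma_c\in[c\Gamma_1,\Gamma_1]$ such that
\[
\Delta(\Gamma_c)\le\lambda e^{-cN},
\]
and the ground state at $\Gamma_c$ gives probability at least $\frac12-e^{-cN}$ to each of two sets of configurations at Hamming distance at least $cN$.

\subsection{The gap closes\dots\ and tuning does not help}

\begin{theorem}\label{thm:general}
Consider a sequence of instances on $K_N$ or $K_{N/2,N/2}$. Let $D$ be the degree of the graph and $\bar w>0$ the mean edge weight. Assume that:
\begin{enumerate}
\item[(a)] the best perfect matching costs $o(N\bar w)$;
\item[(b)] there are $C,\alpha>0$ such that, for each fixed $\varepsilon>0$, the maximum over $v$ of the number of edges at $v$ with weight at most $\varepsilon\bar w$ is at most $C\varepsilon^\alpha N+o(N)$.
\end{enumerate}
For every $\Lambda\ge20$ there is $c>0$ such that, for all large $N$ and all $\lambda\in[20\bar w,\Lambda\bar w]$, $H$ has a $c$-bottleneck at scale $\lambda/\sqrt{2D}$.
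\end{theorem}

Take independent uniform points in $[0,1]^d$, and let the weight of an edge be its length to a power $p>0$. With high probability (b) holds with $\alpha=d/p$, by counting points in balls, and (a) holds by matching within the cells of a fine grid. So the theorem covers Euclidean matching and assignment for all $d$ and $p$. This includes $d=1$, $p>1$, where the problem is solved by sorting. It also covers independent uniform weights on both graphs.

\begin{theorem}\label{thm:random}
Give the edges of $K_N$ independent weights, uniform on $[0,1]$. Keep the edges of weight at most $w_+$, where $w_+=w_+(N)\in(0,1]$ is deterministic. For every $\Lambda\ge1$ there is $c>0$ such that, with probability tending to one, for all
\[
\frac{\log N}{3N}\le\lambda\le\Lambda w_+
\]
$H$ has a $c$-bottleneck at scale $100\sqrt{\Lambda\lambda/N}$.
\end{theorem}

For $w_+=1$ this is the mean-field model of M\'ezard and Parisi \cite{MP}, and the range contains all of $[\lambda^\star,\Lambda]$. Indeed, with high probability some vertex has no edge lighter than $2\log N/(3N)$. Dropping its edge from the optimal matching shows that $\lambda^\star\ge\log N/(3N)$. The parameter $w_+$ shows that discarding heavy edges is no cure either. For $w_+$ of order $\log N/N$ there are only $O(N\log N)$ qubits.

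\subsection{What was known}

The first proofs of exponentially small gaps used instances designed for the purpose \cite{vDMV,Reichardt}. Later proofs treated cost functions with no structure, such as the random energy model \cite{FGGGS,AW}. For structured random problems, small gaps were predicted from perturbative crossings \cite{AKR}, and from first-order transitions found by the cavity method and simulations \cite{JKSZ}.

The closest work that we know is by Okada, Ohzeki and Tanaka \cite{OOT}. Within the static approximation, they found a first-order transition in the fully connected ferromagnetic Potts model with a one-hot penalty. More recent papers study the effective transitions that penalties induce between feasible states \cite{GSK}, and the effect of hardware rescaling on the gap \cite{HR}. We know of no earlier proof of an exponentially small gap for typical instances of matching or assignment, at any penalty.

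We borrow three ideas. The decay estimate in Sec.~\ref{sec:togap} is of Agmon's type \cite{Agmon}. The trial state in Sec.~\ref{sec:large} imitates the mean-field superfluid of lattice bosons \cite{FWGF}. Appendix~\ref{app:B} adapts the interpolation method for diluted systems \cite{GT,FL,BGT}.

\subsection{Conventions}

From now on we divide $H$, the weights and $\Gamma$ by $\lambda$, so that $\lambda=1$. We write $\gs$ for the lowest eigenvalue. Deleting an edge is a compression to $x_e=0$, so it cannot lower $\gs$. We often use
\begin{equation}\label{eq:cs}
2\Gamma|ab|\le\frac{\Gamma^2}{t}a^2+tb^2,\qquad\text{and hence}\qquad \Gamma X_e\le tx_e+\frac{\Gamma^2}{t}\qquad(t>0).
\end{equation}
The ground state of $ax_e-\Gamma X_e$, with $a>0$, is occupied with probability at most $\Gamma^2/a^2$. Finally, we set $\rho_v=\Gamma^2\sum_{e\ni v}(1+w_e)^{-2}$.

\section{A frozen matching and its holes}\label{sec:frozen}

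At weak field the ground state is a cheap matching, dressed by extra edges that appear and vanish quickly. At stronger field unmatched vertices, or \emph{holes}, move around and keep renewing the matching. Holes gain kinetic energy only if they can use many edges, and cheap edges are too few. So the matching cannot melt a little at a time.

\subsection{A criterion}

Fix a set $Y$ of edges, called \emph{short}. The other edges are \emph{long}. For a vertex set $U$, delete the short edges with both ends in $U$, and define on the remaining edges
\begin{equation}
H_U=\sum_ew_ex_e+\sum_{v\notin U}n_v^2+\sum_{v\in U}(n_v-1)^2-\Gamma\sum_eX_e,\qquad E_U=\gs H_U .
\end{equation}
This describes the extra edges on top of a frozen matching whose holes are $U$. Let $e(A,B)$ count the pairs in $A\times B$ joined by a short edge. Let $\deg_Kv$ count the short edges at $v$ of weight at most $K$.

\begin{proposition}\label{prop:crit}
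Suppose that $\Gamma_1\to0$, and that for constants $\alpha>0$ and $0<c_0\le1\le C_0$ the following hold, with errors uniform in $A,B,U,\Gamma$.
\begin{enumerate}
\item[(C1)] The maximum degree of $Y$ is at most $1/(2\Gamma_1^2)$. Long edges weigh at least $c_0$. At $\Gamma_1$ we have $\rho_v\le C_0$ for all $v$. Some matching $M_0$ has weight $o(N)$ and leaves $o(N)$ vertices uncovered.
\item[(C2)] For each fixed $K\in(0,1]$ and all vertex sets $A,B$,
\[
\Gamma_1^2\,e(A,B)\le C_0\frac{|A||B|}N+o(N),\qquad\Gamma_1^2\sum_{v\in A}\deg_Kv\le C_0K^\alpha|A|+o(N).
\]
\item[(C3)] For $0<\Gamma\le\Gamma_1$ and $|U|\le N/4$,
\[
E_U\ge E+c_0|U|+c_0N\,\mathbf 1_{\Gamma=\Gamma_1}-o(N).
\]
\end{enumerate}
Then for large $N$, $H$ has a $c$-bottleneck at scale $\Gamma_1$, with $c=c(\alpha,c_0,C_0)>0$.
\end{proposition}

Condition (C3) says that each hole costs a fixed energy, and that the frozen phase has already lost at $\Gamma_1$.

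\subsection{The order parameter}

Let $M(x)$ be the matching in $x\cap Y$ of maximum size and, subject to that, of minimum weight. Ties are broken by a fixed total order on matchings. Fix an even integer $r$. A connected component $C$ of the spanning graph $x\cap Y$ is \emph{quiet} if it has at most $r$ vertices and has a perfect matching. In that case $w(C)$ denotes the weight of $M(x)$ in $C$. Let $A(x)$ be the set of vertices outside quiet components, and put
\begin{equation}
Q(x)=|A(x)|+\sum_{C\text{ quiet}}\min\{w(C),1\}.
\end{equation}
Flipping a short edge changes $Q$ by at most $3r$. Flipping a long edge does not change it.

\begin{lemma}[barrier]\label{lem:barrier}
Under (C1)--(C3) there are $r$ and $q,b>0$, depending only on $\alpha,c_0,C_0$, such that for large $N$:
\begin{enumerate}
\item[(i)] for $0<\Gamma\le\Gamma_1$, $H-E\ge bN$ on vectors supported in $\{qN\le Q\le3qN\}$;
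\item[(ii)] for $\Gamma=\Gamma_1$, $H-E\ge bN$ on vectors supported in $\{Q\le3qN\}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:A}. Flips that preserve $M(x)$ are described exactly by $H_U$. Flips that change $M(x)$ are shown to gain less than the holes cost.

\subsection{From the barrier to the gap}\label{sec:togap}

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
Let $X_Y=\sum_{e\in Y}X_e$. Adding $n$ short edges at a vertex raises its penalty by at least $n^2-2n\ge n-2$. Comparing with the system without short edges gives $H-E\ge2|x\cap Y|-2N-\Gamma X_Y$. By \eqref{eq:cs} with $t=1$ and (C1),
\begin{equation}\label{eq:rel}
\Gamma X_Y\le H-E+3N .
\end{equation}

\emph{Decay in the barrier.} For a real function $f$ of the configuration, set
\[
\cE(f)=\av{f\psi,(H-E)f\psi}=\Gamma\sum_x\sum_{e\notin x}\psi(x)\psi(x+e)\,[f(x+e)-f(x)]^2 .
\]
Take $L\ge3r$ and $I_j=[qN+jL,3qN-jL]$. Let $f_j$ be the function of $Q$ that equals $1$ on $I_{j+1}$, vanishes off $I_j$, and is linear in between. A flip that contributes to $\cE(f_j)$ is short, and $f_{j-2}=1$ before and after it. By \eqref{eq:rel} and Lemma~\ref{lem:barrier}(i),
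\[
\cE(f_j)\le\Big(\frac{3r}L\Big)^2\av{f_{j-2}\psi,\Gamma X_Yf_{j-2}\psi}\le\Big(\frac{3r}L\Big)^2\Big(1+\frac3b\Big)\cE(f_{j-2}).
\]
Choose $L$ so that the factor is at most $1/2$. By \eqref{eq:rel}, $\cE(f_0)\le3N$. Iterate up to the largest even $j$ with $(j+2)L\le qN/2$. Then $\cE(f_j)$ is exponentially small, and so is $\|f_j\psi\|^2\le\cE(f_j)/(bN)$. For $\chi=\mathbf 1_{Q\le2qN}$ the same argument gives $\cE(\chi)\le(1+3/b)\cE(f_j)$. Hence, for all $\Gamma\le\Gamma_1$,
\begin{equation}\label{eq:jump}
\cE(\chi)\le e^{-cN},\qquad\mathbb P_\psi\big(\tfrac32qN\le Q\le\tfrac52qN\big)\le e^{-cN}.
\end{equation}

\emph{Strong field.} At $\Gamma_1$, Lemma~\ref{lem:barrier}(ii) gives $\av\chi\le\cE(\chi)/(bN)<1/2$.

\emph{Weak field.} Let $V=\sum_v(1-n_v)^2+\frac12\sum_e\min\{w_e,1\}x_e$. At most $CV$ vertices fail to lie in a short edge that is isolated in $x$. Therefore $Q\le CV$, after enlarging $C$. Take $\delta\le1/2$ and $\Gamma=\delta^2\Gamma_1$, and write
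\[
H=V-\delta|x|+\sum_eh_e,\qquad h_e=a_ex_e-\Gamma X_e,\qquad a_e\ge\delta(1+w_e).
\]
Occupy $M_0$ and put every other edge in the ground state of $h_e$. The mean number of these other edges at each vertex is at most $C_0\delta^2$. This trial state gives $E\le\sum_e\gs h_e+C\delta N+o(N)$, so $\av{V-\delta|x|}_\psi\le C\delta N+o(N)$. Since $|x|\le(N+V)/2$, we get $\av Q\le C\delta N+o(N)$. For a small constant $\delta$, Markov's inequality gives $\av\chi>1/2$.

\emph{Conclusion.} By continuity, $\av\chi=1/2$ at some $\Gamma_c\in[\delta^2\Gamma_1,\Gamma_1]$. There $(\chi-\frac12)\psi$ is orthogonal to $\psi$, so $\Delta(\Gamma_c)\le4\cE(\chi)$. The sets $\{Q<\frac32qN\}$ and $\{Q>\frac52qN\}$ are at distance at least $qN/(3r)$.
\end{proof}

By \eqref{eq:jump}, $Q/N$ crosses a fixed interval while the probability of finding it inside stays exponentially small. In this sense the transition is of first order.

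\section{A generous penalty: proof of Theorem~\ref{thm:general}}\label{sec:large}

Declare all edges short and take $\Gamma_1^2=1/(2D)$. In our units $1/\Lambda\le\bar w\le1/20$. Conditions (C1) and (C2) follow from (a), (b) and $D\ge N/2$. We check (C3).

\subsection{The price of a hole}

An edge of $H_U$ has at most one end in $U$. If it has one, occupying it costs at least $1$ at the other end. Hence
\[
H_U\ge E_\emptyset+\sum_{v\in U}\Big[(n_v-1)^2+n_v-\Gamma\sum_{e\ni v}X_e\Big].
\]
Apply \eqref{eq:cs} with $t=t_{n+1}$ to each flip that raises $n_v$ from $n$ to $n+1$. Since $\Gamma^2D\le1/2$, the bracket is at least
\[
\min_{n\ge0}\Big(n^2-n+1-nt_n-\frac1{2t_{n+1}}\Big).
\]
Take $t_1=11/20$, $t_2=4/3$, and $t_n=2$ otherwise. The values for $n=0,1,2$ are $1/11$, $3/40$ and $1/12$. For $n\ge3$ they are at least $3/4$. Thus
\begin{equation}\label{eq:hole}
E_U\ge E_\emptyset+0.07\,|U|.
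\end{equation}

Now let $M_0$ be the optimal matching. Deleting its edges from $H_\emptyset$ raises $\gs$ by at most $\Gamma N/2$. Occupying them in $H$ then gives $E\le E_\emptyset+o(N)$.

\subsection{A liquid that wins}

Since $\sum_vn_v^2\ge2|x|$, inequality \eqref{eq:cs} with $t=2$ gives
\begin{equation}\label{eq:solid}
E_\emptyset(\Gamma_1)\ge-\frac{ND}2\cdot\frac{\Gamma_1^2}2=-0.125\,N .
\end{equation}
We construct a better state. Let $(p_0,p_1,p_2,p_3)=(0.11,0.70,0.18,0.01)$, a degree distribution with mean $\bar n=1.09$. A \emph{class} consists of all configurations with degrees at most $3$ and with prescribed numbers of vertices of each degree. In the bipartite case the numbers are prescribed on each side. Consider the nonempty classes whose numbers are within $N^{2/3}$ of those given by the proportions $p_a$. Superpose their normalized uniform states with equal amplitudes. All but a fraction $o(1)$ of these classes have all their neighbouring classes in the superposition.

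Suppose that one class is reached from another by joining vertices of degrees $a,b\le2$. The matrix element of $\sum_eX_e$ between them is $\sqrt{N_+N_-}$, where $N_+$ and $N_-$ are the mean numbers of ways to go up and down. On $K_N$,
\[
N_+\sim D^2p_ap_b,\qquad N_-\sim D\,(a+1)p_{a+1}(b+1)p_{b+1}/\bar n,
\]
both halved if $a=b$. On the bipartite graph the same formulas hold for ordered pairs $(a,b)$, without halving. The formula for $N_-$ is the law of large numbers for a uniform pairing of half-edges. It survives conditioning on a simple graph, because with bounded degrees that event has probability bounded away from zero \cite{Bollobas}.

By symmetry all edges have the same mean occupation. Summing over $a$ and $b$, we find on both graphs
\[
\frac{E(\Gamma_1)}N\le\sum_ap_a(a-1)^2+\frac{\bar n\bar w}2-\frac{\big(\sum_{a\le2}\sqrt{(a+1)p_ap_{a+1}}\big)^2}{\sqrt{2\bar n}}+o(1).
\]
The first term is $0.33$ and the second is at most $0.02725$. The subtracted term is $(\sqrt{0.077}+\sqrt{0.252}+\sqrt{0.0054})^2/\sqrt{2.18}>0.4927$. So $E(\Gamma_1)\le-0.135N$ for large $N$. Together with \eqref{eq:hole} and \eqref{eq:solid}, this proves (C3) with $c_0=0.01$. \qed

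\section{Down to the minimum penalty: proof of Theorem~\ref{thm:random}}\label{sec:small}

For small $\lambda$ the weights are no longer a perturbation, and we cannot compute the two energies. We show instead that a low-energy state cannot treat one macroscopic set of vertices very differently from the rest. A frozen matching with a set $U$ of holes does exactly that.

\subsection{Choice of scales}

Put $D=\lambda N\ge\frac13\log N$. After division by $\lambda$, the weight of each pair has density $D/N$, and it is kept if it is at most $W=w_+/\lambda\ge1/\Lambda$. Write
\[
\Gamma^2=g/D,\qquad0<g\le g_1=10^4\Lambda,\qquad\Gamma_1^2=g_1/D .
\]
An edge is short if its weight is at most a small constant $K_0\le1/(2\Lambda)$. Given $\kappa<\min\{K_0,1/4\}$, an edge is \emph{tiny} if $w_e<\kappa$, \emph{huge} if $w_e>1/\kappa$, and \emph{middle} otherwise. Here and in Appendix~\ref{app:B}, constants $C$ depend only on $\Lambda$. Terms $O(\cdot)$ and $o(\cdot)$ may also depend on $\kappa$, but are uniform in $D,g,W$.

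Fix $\lambda$ and $g$ for now. If $K_0$ is small enough, Chernoff bounds give the following with probability $1-O(N^{-100})$.
\begin{enumerate}
\item[(R1)] For a fixed $K\le1/\Lambda$ and all $A,B$, the number of pairs in $A\times B$ of weight at most $K$ is $KD|A||B|/N+o(DN)$.
\item[(R2)] For all $v$, $\rho_v\le C$ and $\sum_{e\ni v,\ e\text{ huge}}\Gamma^2/w_e^2\le C\kappa$.
\item[(R3)] The maximum degree of $Y$ is at most $1/(100\Gamma_1^2)$.
\end{enumerate}
The union bound in (R1) works because $D\to\infty$. By (R1), a maximal matching of tiny edges inside any vertex set leaves only $o(N)$ of its vertices uncovered. Letting $\kappa\to0$ slowly, we obtain (C1) and (C2) with $\alpha=1$.

\subsection{A relaxed problem}

Keep only the middle edges. Give each vertex a classical \emph{offset} $k_v\in\{0,1,2,\dots\}$, which stands for frozen edges supplied free of charge. Let $d_v=k_v+n_v$, and let $\ell_v$ be $k_v$ plus the number of occupied short edges at $v$. Define
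\[
\cH=\sum_e(w_ex_e-\Gamma X_e)+\sum_v(d_v-1)^2,\qquad\cH^U=\cH+s\sum_{v\in U}(\ell_v-1),
\]
where $0<s\le K_0/4$, and in $\cH^U$ we require $k_v\ge1$ for $v\notin U$. Let $m=\gs\cH$ and $m^U=\gs\cH^U$, minimized over the offsets as well.

\begin{lemma}[inhomogeneity is expensive]\label{lem:stiff}
There is $s\in(0,K_0/4]$, independent of $\kappa$, such that with probability at least $1-e^{-N}$, for large $N$,
\[
m^U\ge m-\tfrac45s|U|-o(N)\qquad\text{for all }|U|\le N/4 .
\]
\end{lemma}

The bound with $1$ in place of $\frac45$ is trivial. The improvement is proved in Appendix~\ref{app:B}.

We also need a bound on the degrees. Let $\mathsf H$ be $\cH$, $\cH^U$ or $H_U$, where in the last case $d_v=n_v+\mathbf 1_{v\notin U}$. Then
\begin{equation}\label{eq:apriori}
\mathsf H\ge\gs\mathsf H+\tfrac12\sum_vd_v^2-C\sum_v(1+\rho_v^2).
\end{equation}
To see this, put $h_e=(1+w_e)x_e-\Gamma X_e$. The diagonal operator $\mathsf H-\sum_eh_e$ is at least $\sum_v(\frac12d_v^2-C)$. The product of the ground states of the $h_e$, with all free offsets equal to $1$, gives $\gs\mathsf H\le\sum_e\gs h_e+C\sum_v(1+\rho_v^2)$.

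\subsection{The price of a hole, again}

Let $J=\sum_{e\text{ huge}}\Gamma^2/w_e$. We compare both $E$ and $E_U$ with $m-J$.

\emph{Upper bound on $E$.} Lowering an offset $k_v\ge2$ lowers the penalty, so $m$ is attained with offsets in $\{0,1\}$. Replace the offsets by a maximal matching of tiny edges inside $\{v:k_v=1\}$. This costs at most $\kappa N+o(N)$. Put each huge edge in the state proportional to $|0\rangle+(\Gamma/w_e)|1\rangle$. Its own energy is at most $-\Gamma^2/w_e+\Gamma^4/w_e^3$. By (R2) and \eqref{eq:apriori}, these edges raise the penalty by at most $C\kappa N$. Hence
\begin{equation}\label{eq:upper}
E\le m-J+C\kappa N+o(N).
\end{equation}

\emph{Lower bound on $E_U$.} Take averages in the ground state of $H_U$. Obtain $H'$ from $H_U$ by deleting the huge edges and switching off the field on the tiny ones. A huge edge lowers the penalty by at most $2$, so it contributes at least $-\Gamma^2/(w_e-2)$. For the tiny edges use \eqref{eq:cs} with $t=\sqrt\kappa$, together with (R1) and \eqref{eq:apriori}. With (R2), this gives
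\begin{equation}\label{eq:lower}
E_U\ge\av{H'}-J-C\sqrt\kappa N-o(N).
\end{equation}
In $H'$ the tiny edges are classical and act as offsets. Let $\sigma$ be the number of occupied short edges that meet $U$. None has both ends in $U$, so $\sigma=\sum_{v\in U}\ell_v$. Lemma~\ref{lem:stiff} gives
\[
H'\ge m+s\big(\tfrac15|U|-\sigma\big)-o(N).
\]
Alternatively, apply \eqref{eq:cs} with $t=1/2$ to the short middle edges that meet $U$, so that they too become offsets. Each of the $\sigma$ edges raises an offset outside $U$ above $1$, which costs at least $1$. By (R3),
\[
H'\ge m+\tfrac12\sigma-\tfrac1{50}|U| .
\]
Use the first bound if $\av\sigma\le|U|/10$ and the second otherwise. With \eqref{eq:upper} and \eqref{eq:lower},
\begin{equation}\label{eq:holegap}
E_U\ge E+\tfrac{s}{10}|U|-C\sqrt\kappa N-o(N).
\end{equation}

\subsection{The frozen phase loses}

Let $g=g_1$ and $|U|\le N/4$. We claim that $\sum_{v\notin U}\av{n_v}\ge N$ in the ground state $\varphi$ of $H_U$. Otherwise at least $N/2$ vertices outside $U$ have $\av{n_v}\le4$. By (R1), they span at least $DN/(10\Lambda)$ edges of weight at most $1/\Lambda$.

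For such an edge $e$, split $\varphi=(\varphi_0,\varphi_1)$ according to $x_e$. Let $P_0,P_1\ge0$ be the diagonal blocks of $H_U-E_U$. Then $P_0\varphi_0=\Gamma\varphi_1$ and $P_1\varphi_1=\Gamma\varphi_0$. Occupying $e$ costs at most $19$ on average, so $\av{\varphi_0,P_1\varphi_0}\le20$. By Cauchy--Schwarz,
\[
\Gamma^2\|\varphi_0\|^4=\av{\varphi_0,P_1\varphi_1}^2\le20\av{\varphi_1,P_1\varphi_1}\le20\,\Gamma\|\varphi_1\| .
\]
Thus $\av{x_e}\ge\Gamma^2/500$. Summing over these edges gives at least $g_1N/(5000\Lambda)=2N$, a contradiction.

Now use $\varphi$ as a trial state for $H$:
\[
E\le E_U-\sum_{v\notin U}(2\av{n_v}-1)\le E_U-N .
\]
Since $s$ does not depend on $\kappa$, we may let $\kappa\to0$ slowly in \eqref{eq:holegap}. This proves (C3) for fixed $\lambda$ and $g$.

Finally, take a union bound over a grid of mesh $N^{-20}$ in $(\lambda,g)$ that includes $g=g_1$. Off the grid, use the set $Y$ of the nearest grid point. The operators then change by $o(1)$ in norm, so (C1)--(C3) hold for all $\lambda$ at once. Proposition~\ref{prop:crit} completes the proof. \qed

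\section{Conclusions}\label{sec:end}

\subsection{What we proved}

On the instances of Theorems~\ref{thm:general} and~\ref{thm:random}, the penalty encoding turns a problem in P into one with an exponentially small annealing gap. The bottleneck is the abrupt freezing of a liquid of edges into a cheap matching. In the mean-field model it lies at a field of order $\sqrt{\lambda/N}$. Lowering $\lambda$ from a constant to $\lambda^\star$ therefore moves the bottleneck, but does not remove it.

\subsection{Open directions}

\begin{itemize}
\item Our results concern the gap. They do not bound the success probability of strongly non-adiabatic schedules, and they say nothing about drivers that preserve the constraints \cite{HS}.
\item We need large degrees, so lattices remain open. So do Euclidean and bipartite instances with $\lambda$ near $\lambda^\star$, and the regime $\lambda/\bar w\to\infty$.
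\item The usual QUBO for the traveling salesman problem has the same constraints as assignment, but a quadratic cost. It would be interesting to know whether it freezes in the same way.
\end{itemize}

\appendix

\section{Supplemental material to Section~\ref{sec:frozen}}\label{app:A}

We prove Lemma~\ref{lem:barrier}. All configurations $x$ below have $Q(x)\le3qN$, with $q\le1/12$. We split $H$ into the part that preserves $M(x)$ and the rest.

\subsection{Flips that preserve the matching}

Fix a value $M$ of $M(x)$, with weight $w(M)$ and set of uncovered vertices $U$. Then $U\subset A(x)$, so $|U|\le N/4$. Write $x=M\sqcup z$. Since $M$ is maximum, $z$ has no short edge inside $U$. The block of $H$ on $\{M(x)=M\}$ is therefore a compression of $w(M)+H_U$, acting on $z$.

Let $\sigma(z)$ count the short edges of $z$ that meet $U$. Consider the graph induced on $U^c$ by $M\cup(z\cap Y)$. Let $S(z)$ count its vertices in components with more than $r$ vertices. Every smaller component is either quiet in $x$ or attached to $U$ by a short edge. Hence
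\begin{equation}\label{eq:Abound}
|A(x)|\le|U|+r\sigma+S .
\end{equation}
Put $T=\sigma/10+S/(20r)$. Let $\varphi>0$ be the ground state of $H_U-T$, let $\epsilon$ be its energy, and let $V$ be the diagonal part of this operator.

\emph{The mean of $S$.} For a short edge $e$ inside $U^c$ we have $V(z+e)-V(z)\ge2-1/10$. Let $R$ be the maximum of $\varphi(z+e)/\varphi(z)$ over $z\not\ni e$. At a maximizer, the eigenvalue equations at $z+e$ and $z$ give
\[
(V(z+e)-\epsilon)R\varphi(z)\le\Gamma\varphi(z)+R\,(V(z)-\epsilon)\varphi(z).
\]
So $R\le\Gamma/1.9$. Any $j$ such edges are therefore all occupied with probability at most $(\Gamma/1.9)^{2j}$.

Contracting $M$ turns the short edges inside $U^c$ into a multigraph of maximum degree at most $\Gamma_1^{-2}$. In it, at most $(\mathrm e\,\Gamma_1^{-2})^j$ trees with $j$ edges contain a given vertex. A vertex counted by $S$ lies in an occupied tree with $j=r/2$ edges. Hence $\av S_\varphi\le(\mathrm e/3.61)^{r/2}N\le0.9^rN$.

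\emph{The mean of $\sigma$.} Let $n$ be the short degree of $v\in U$. These $n$ edges raise $V$ by at least $0.9n-1$. By \eqref{eq:cs} with $t=0.4$, the field on the short edges at $v$ contributes at least $-0.4n-1.25$. What remains is the operator with those edges deleted, which is at least $\epsilon$. So $\av n_\varphi\le5$.

It follows that $\av T_\varphi\le|U|/2+0.9^rN$. Since $\epsilon\ge E_U-\av T_\varphi$,
\[
H_U\ge E_U+T-\tfrac12|U|-0.9^rN .
\]
Combine this, with weight $c_0$, with the bound $H_U\ge E_U$. Then use (C3) and \eqref{eq:Abound}. Setting $\eta=c_0/(200r)$, we find that the part of $H$ that preserves $M(x)$ is at least
\begin{equation}\label{eq:block}
E+10\eta Q-0.9^rN+c_0N\,\mathbf 1_{\Gamma=\Gamma_1}-o(N).
\end{equation}

\subsection{Flips that change the matching}

Set
\[
K=(\eta^2/C_0)^{1/\alpha},\qquad q=\frac{\eta^2K^2}{3C_0r^2}.
\]
Call a short edge \emph{light} if $w_e\le K$. Let $B(x)$ be $A(x)$ together with the quiet components having $w(C)>K$. Then $|B(x)|\le rQ(x)/K$.

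Let $x'=x+e$ with $e=ij$. If $M(x')\ne M(x)$, then $e\in M(x')$. We record two facts about such flips.
\begin{itemize}
\item The edge $e$ cannot join two different quiet components. A bridge that cuts off an even set lies in no perfect matching.
\item Suppose $i\in A(x)$ and $j$ lies in a quiet component $C$. For the same reason, the merged component is not quiet. Moreover $w_e\le w(C)$. Otherwise we could improve $M(x')$ by replacing its edges that meet $C$ with the matching $M(x)$ on $C$.
\end{itemize}
So the flips fall into the four types below. For a real vector $\phi$ we use
\[
2\Gamma|\phi(x)\phi(x')|\le\frac{\Gamma_1^2}t\phi(x)^2+t\,\phi(x')^2 ,
\]
and add up the coefficients charged to a given $x$ and to a given $x'$.

\begin{enumerate}
\item \emph{Both ends lie in one quiet component.} There are at most $rN$ choices of $e$ at $x$, and at most $N$ at $x'$. With $t=\Gamma_1$, both charges are $o(N)$.

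\item \emph{The edge is not light and joins $A(x)$ to $B(x)$.} Take $t=\eta K/r$. By (C2), the charge at $x$ is at most $C_0|A||B|/(Nt)+o(N)\le\eta Q+o(N)$. At $x'$, $e$ is an edge of $M(x')$ inside $B(x')$. So the charge there is at most $t|B|\le\eta Q$.

\item \emph{The edge is light and has exactly one end in $A(x)$.} Take $t=\eta$. By (C2), the charge at $x$ is at most $\eta|A|+o(N)$. At $x'$, $e$ is an edge of $M(x')$ inside $A(x')$. So the charge there is at most $\eta|A|$.

\item \emph{The edge is light and has both ends in $A(x)$.} Let $a_v$ be $r$ plus the number of vertices of $A(x')$ joined to $v$ by a light edge of $G$. Take $t=\Gamma_1^2(a_i+a_j)/\eta$. Since $|A(x)\setminus A(x')|\le r$, the number $a_i$ is at least the number of light neighbours of $i$ in $A(x)$. So the charge at $x$ is at most $\eta|A|$. Since $M(x')$ is a matching, the charge at $x'$ is at most $\Gamma_1^2\sum_va_v/\eta$. By (C2), this is at most $\eta|A|+o(N)$.
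\end{enumerate}

The total charge is at most $6\eta Q+o(N)$. With \eqref{eq:block}, on vectors supported in $\{Q\le3qN\}$,
\[
H-E\ge4\eta Q-0.9^rN+c_0N\,\mathbf 1_{\Gamma=\Gamma_1}-o(N).
\]
The product $\eta q$ is a constant times a fixed negative power of $r$. So we can choose $r$ with $0.9^r\le\eta q$. Both parts of the lemma follow, with $b=2\eta q$. \qed

\section{Supplemental material to Section~\ref{sec:small}}\label{app:B}

We prove Lemma~\ref{lem:stiff}. We consider Hamiltonians of the form $\cH$ or $\cH^U$ on $n$ vertices. Weights lie in $[\kappa,\omega]$, where $\omega=\min\{W,1/\kappa\}$, and parallel edges are allowed. Each edge has a field $\Gamma_e^2=g/D'$, with $g\le g_1$ and $D\le D'\le D^2$. At most two pairs $(g,D')$ occur, each on $O(nD')$ edges on average.

Set $\beta=\sqrt D$, $Z_\beta=\sum_k\operatorname{Tr}e^{-\beta\cH}$ and $F=F_\beta=-\beta^{-1}\log Z_\beta$. Brackets now denote thermal averages.

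\subsection{Temperature does not matter}

By \eqref{eq:cs} with $t=1$, the Hamiltonian is at least $\log D\sum_vd_v-Cn\log^2D-\sum_e\Gamma_e^2$. Hence $\Ex\log Z_1=O(n\log^2D)$. Also $\gs\le0$ and $Z_\beta\le e^{-(\beta-1)\gs}Z_1$. Therefore
\begin{equation}\label{eq:temp}
0\le\Ex[\gs-F]=O(nD^{-1/2}\log^2D),
\end{equation}
and the same holds at $\beta/2$. By convexity of $\log Z_\beta$, the thermal energy is at most $2F_\beta-F_{\beta/2}$. Since $\Ex\rho_v^2\le C$, inequality \eqref{eq:apriori} gives, for large $D$,
\begin{equation}\label{eq:d2}
\Ex\sum_v\av{d_v^2}\le Cn .
\end{equation}

\subsection{Adding one edge}

Occupying a new edge $e=ij$ is the same as raising $k_i$ and $k_j$ by one and paying a constant. The constant is $w_e$ if $e$ is short. If $e$ is long, it is at least $w_e-2s\ge w_e/2$. Raising offsets is always allowed. So by \eqref{eq:cs},
\begin{equation}\label{eq:bd}
\text{adding $e$ lowers $\gs$ by at most }2\Gamma_e^2/\kappa .
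\end{equation}

Similarly, raising offsets in any piecewise constant way in imaginary time cannot increase $Z_\beta$. Indeed, let $\cH_k$ be the Hamiltonian at fixed offsets, let $\sum_a\tau_a=\beta$, and let the $j_a$ be vectors of nonnegative integers. H\"older's inequality, first for traces and then for sums, gives
\begin{equation}\label{eq:holder}
\sum_k\operatorname{Tr}\prod_ae^{-\tau_a\cH_{k+j_a}}\le\prod_a\Big(\sum_k\operatorname{Tr}e^{-\beta\cH_{k+j_a}}\Big)^{\tau_a/\beta}\le Z_\beta .
\end{equation}

By the Feynman--Kac formula, the thermal state is a probability measure on offsets and periodic paths $x(\cdot)$. Define
\[
u_v(\tau)=\exp\Big(-\int_0^\tau(2d_v(\tau')-1)\,d\tau'\Big)\le e^\tau .
\]
For $\cH^U$, put $u_v^w=e^{-s\tau}u_v$ if $w\le K_0$ and $v\in U$. In all other cases put $u_v^w=u_v$. By \eqref{eq:holder}, for $i\ne j$,
\begin{equation}\label{eq:u}
\av{u_i}\le e^{s\tau},\qquad\av{u_iu_j}\le e^{2s\tau},\qquad e^{-w\tau}\av{u_i^wu_j^w}\le e^{-w\tau/2}.
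\end{equation}

Expand the partition function with the new edge $e$ in powers of $\Gamma_eX_e$, and divide by the old one. The trajectory on which $e$ is always empty contributes $1$. Those on which it is occupied during one interval contribute $\beta\Gamma_e^2R_e$, where
\[
R_e=\int_0^\beta e^{-w\tau}\av{u_i^wu_j^w}\,d\tau\le\frac2\kappa,\qquad w=w_e .
\]
By \eqref{eq:holder}, trajectories with $l$ intervals contribute at most $(2\beta\Gamma_e^2/\kappa)^l/l!$. The always occupied trajectory contributes at most $e^{-\beta\kappa/2}$. Hence
\begin{align}
F(\text{with }e)-F&=-\Gamma_e^2R_e+O\big(1/(D'\sqrt D)\big),\label{eq:add}\\
\av{x_e}_{\text{with }e}&=\Gamma_e^2\int_0^\beta\tau e^{-w\tau}\av{u_i^wu_j^w}\,d\tau+O\big(1/(D'\sqrt D)\big).\label{eq:occ}
\end{align}
For \eqref{eq:occ}, weight each trajectory by its occupied fraction $\tau/\beta\le4e^{\kappa\tau/4}/(\kappa\beta)$.

Bound \eqref{eq:holder} also applies to the joint trajectories of two new edges. So if one further edge with the same field is added to the system, the main terms in \eqref{eq:add} and \eqref{eq:occ} change by no more than the stated errors.

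\subsection{Interpolation}

Our random systems consist of finitely many independent \emph{slots}. Each slot has a fixed field and holds at most one random edge. The \emph{intensity} $\mu$ of a system is the expected counting measure of its edges.

Given two systems, keep each slot of the first with probability $1-t$ and each slot of the second with probability $t$. The derivative of $\Ex F$ in $t$ is a signed sum of the mean effects of single slots. Evaluate each effect by \eqref{eq:add}, and then restore the omitted slot inside $R_e$ by the last remark. This gives
\begin{equation}\label{eq:interp}
\frac d{dt}\Ex F=-\Ex\int\Gamma_e^2R_e\,d(\mu_1-\mu_0)+O(n/\sqrt D).
\end{equation}

The \emph{mixed} system has intensity $(D/n)\,dw$ on each pair, and $\Gamma^2=g/D$. The middle edges of Sec.~\ref{sec:small} form such a system. Given a partition into blocks $V_1,\dots,V_p$, the \emph{separated} system is an independent mixed system on each block.

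Interpolate from mixed to separated. Let $\bar u^w$ and $\bar u_a^w$ be the averages of $u_v^w$ over all vertices and over $V_a$. For $\tau\le T\le\beta$,
\[
\sum_a\frac1{|V_a|}\sum_{i\ne j\in V_a}u_i^wu_j^w-\frac1n\sum_{i\ne j}u_i^wu_j^w\ge\sum_a|V_a|(\bar u_a^w-\bar u^w)^2-pe^{2T}.
\]
For $\tau>T$ we use \eqref{eq:u}. The result is
\begin{equation}\label{eq:mono}
\frac d{dt}\Ex F\le-\frac g2\int_\kappa^\omega\!\!\int_0^Te^{-w\tau}\sum_a|V_a|\,\Ex\av{(\bar u_a^w-\bar u^w)^2}\,d\tau\,dw+O\Big(pe^{2T}+ne^{-\kappa T/2}+\frac n{\sqrt D}\Big).
\end{equation}
So, up to small errors, separation lowers the free energy.

\subsection{Size does not matter}

Let $e_n(D)=\Ex[\gs\cH]/n$ for the mixed system. The measure $\Gamma^2\mu$ does not depend on $D$. By \eqref{eq:temp} and \eqref{eq:interp},
\[
|e_n(D)-e_n(D')|=O(D^{-1/2}\log^2D)\qquad\text{for }D\le D'\le D^2,
\]
whatever the choice of slots. These errors are summable along $D,D^2,D^4,\dots$. So $e_n(D)$ converges to a limit $e_n(\infty)$, uniformly in $n,g,\omega$. By \eqref{eq:interp} and $R_e\le2/\kappa$, the limit is Lipschitz in $(g,\omega)$, uniformly in $n$. By \eqref{eq:bd} it is bounded.

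Apply \eqref{eq:mono} with blocks of size $n_0$ and one smaller block. Let $D\to\infty$ and then $n\to\infty$:
\[
\liminf_ne_n(\infty)\ge e_{n_0}(\infty)-O\big(e^{2T}/n_0+e^{-\kappa T/2}\big).
\]
Letting $n_0\to\infty$ and then $T\to\infty$ shows that $e_n(\infty)$ converges. By equicontinuity the convergence is uniform in $(g,\omega)$. Therefore
\begin{equation}\label{eq:limit}
e_n(D)=e^*(g,\omega)+o(1)\qquad\text{as }\min\{n,D\}\to\infty .
\end{equation}

\subsection{Two blocks that behave differently}

Since $m^U\ge m-s|U|$, it suffices to treat $\varepsilon N\le|U|\le N/4$ for each fixed $\varepsilon>0$. Interpolate with the blocks $U$ and $U^c$, and take $T=\log\log N$. Let $\Phi(t)$ and $\Phi^U(t)$ be the expected free energies of $\cH$ and $\cH^U$. By \eqref{eq:mono} and \eqref{eq:limit},
\begin{equation}\label{eq:floor}
\Phi(t)\ge\Phi(1)-o(N)=Ne^*-o(N),\qquad\Ex m=Ne^*+o(N).
\end{equation}

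From here on, thermal averages refer to $\cH^U$ at time $t$. For $A=U$ or $U^c$, let $\bar u_A$ be the average of $u_v$ over $A$. Let $\bar d_A$ and $\bar\ell_A$ be the averages of $\Ex\av{d_v}$ and $\Ex\av{\ell_v}$ over $A$. Then $\nu_A=\bar d_A-\bar\ell_A$ is the mean number of occupied long edges per vertex of $A$. Define
\[
\Theta(\tau)=\Ex\av{(\bar u_U-\bar u_{U^c})^2},\qquad\cD=g\int_{K_0}^\omega\!\int_0^Te^{-w\tau}\Theta(\tau)\,d\tau\,dw .
\]
Keeping only the long edges in \eqref{eq:mono},
\begin{equation}\label{eq:descent}
\frac d{dt}\Phi^U\le-\tfrac14|U|\,\cD+o(N).
\end{equation}

\medskip\noindent\textbf{Claim.} \emph{There is $c_1>0$, independent of $s$ and $\kappa$, such that for large $N$, $\bar\ell_U\le1/4$ implies $\cD\ge c_1$.}

\begin{proof}
Sum \eqref{eq:occ} over the slots. The diagonal terms $i=j$ and the range $\tau>T$ contribute $o(1)$. With $\bar u$ the average of $u_v$ over all vertices,
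\begin{equation}\label{eq:nu}
\nu_A=g\int_{K_0}^\omega\!\int_0^T\tau e^{-w\tau}\,\Ex\av{\bar u_A\big((1-t)\bar u+t\bar u_A\big)}\,d\tau\,dw+o(1).
\end{equation}
By \eqref{eq:u}, $\nu_U\le4g/K_0+o(1)$. Jensen's inequality and $\av{u_v}\le e^{s\tau}$ give $\bar d_U\ge(1-s)/2\ge7/16$. So $\bar\ell_U\le1/4$ forces $g>K_0/32$.

Subtracting the two instances of \eqref{eq:nu} leaves the product
\[
(\bar u_U-\bar u_{U^c})\,\big((1-t)\bar u+t\bar u_U+t\bar u_{U^c}\big)
\]
inside the average. By \eqref{eq:u}, the second factor has $L^2$ norm at most $3e^{s\tau}$. By Cauchy--Schwarz,
\[
|\nu_U-\nu_{U^c}|\le C\sqrt\cD+o(1).
\]

For $y\ge-1$ we have $1-y\le e^{-y}\le1-y+y^2$. Using \eqref{eq:d2} and $|U^c|\ge3N/4$, we get for $\tau\le1$
\[
\Ex\av{\bar u_U}\ge1-\tau(2\bar d_U-1),\qquad\Ex\av{\bar u_{U^c}}\le1-\tau(2\bar d_{U^c}-1)+C\tau^2 .
\]
Hence $\bar d_{U^c}-\bar d_U\le C\tau+\sqrt{\Theta(\tau)}/(2\tau)$. Choose a constant $\tau_0\le1$ with $C\tau_0\le1/8$. Since $g>K_0/32$ and $\omega\ge2K_0$, some $\tau\in[\tau_0/2,\tau_0]$ has $\Theta(\tau)\le C\cD$. Finally $\bar\ell_{U^c}\ge1$, so
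\[
\bar\ell_U=\bar\ell_{U^c}-(\bar d_{U^c}-\bar d_U)-(\nu_U-\nu_{U^c})\ge\tfrac78-C\sqrt\cD-o(1).
\]
This proves the claim.
\end{proof}

Take $s=\min\{K_0/4,c_1/8\}$. The Gibbs variational principle and \eqref{eq:floor} give
\begin{equation}\label{eq:gibbs}
\Phi^U(t)\ge Ne^*+s|U|(\bar\ell_U-1)-o(N).
\end{equation}
Suppose that $\Phi^U(0)<Ne^*-\frac45s|U|$. By \eqref{eq:descent}, the same holds for all $t$, up to $o(N)$. By \eqref{eq:gibbs}, $\bar\ell_U\le1/4$ for all $t$. The claim and \eqref{eq:descent} then give
\[
\Phi^U(1)\le Ne^*-2s|U|+o(N).
\]
This contradicts \eqref{eq:gibbs}, because $\bar\ell_U\ge0$. By \eqref{eq:temp} and \eqref{eq:floor} we conclude that
\[
\Ex m^U\ge\Ex m-\tfrac45s|U|-o(N).
\]

\subsection{All sets at once}

Reveal the weights one pair at a time. A pair carries a middle edge with probability $O(D/N)$. By \eqref{eq:bd}, such an edge changes $m$ or $m^U$ by $O(1/D)$. So the Doob martingale has increments bounded by $b=O(1/D)$, and total conditional variance at most $v=O(N/D)$.

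Freedman's inequality \cite{Freedman} bounds the probability of a deviation $a$ by $2\exp(-a^2/(2v+2ab))$. For $a=ND^{-1/4}$ this is at most $2\exp(-c_\kappa N\sqrt D)$. Since $D\to\infty$, a union bound over the at most $2^N$ sets $U$ completes the proof. \qed

\end{document}
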